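# Correctness of Non-Bayesian Preference Elicitation under Noise: a Simple Counting Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Escamocher, Pourkhajouei, Toffano, Viappiani and Wilson elicit preferences from an unreliable user by counting the answers that contradict each candidate preference model. Their algorithm stops once all models within κ of the lowest count have the same optimal alternative. They show that it stops almost surely if no query is neglected, and that its probability of recommending the right alternative then tends to one as κ grows. We derive these results from one observation: an integer that changes in unit steps cannot rise twice from the same value without falling back in between. The proof uses no concentration inequality, law of large numbers or martingale theory. It also gives the best possible exponential rate for the error probability, and it covers the query strategies used in practice without modification.

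*Keywords:* Preference Elicitation, Noisy answers, Almost sure termination, Level crossings

## 1. Introduction

### 1.1. Motivation

A recommender that learns from pairwise comparisons should be able to recover from an incorrect answer. The method of Escamocher et al. [1], first presented in [2], achieves this with a tolerance κ. A preference model counts as plausible if it contradicts at most κ more answers than the best-fitting model does.

The main guarantee for the method is that the probability of stopping with the user's best alternative tends to one as κ → ∞ [1, Corollary 2]. This guarantee has two parts: incorrect recommendations become improbable [1, Theorem 1], and the interaction almost surely ends [1, Theorem 2]. Our aim is to prove both by one elementary count.

### 1.2. Earlier Analyses

Two kinds of argument are available for results of this form.

The *concentration approach* is that of [1], which is the only published proof of the theorem that we know. It compares differences of mistake counts with binomial variables and applies Hoeffding's inequality [3]. For correctness, the tail bounds are summed over all sample sizes. For termination, the run is divided into stages according to how often each query has occurred, a second tail bound is applied at each stage, and stages are converted back into numbers of queries.

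The *martingale approach* goes back to sequential testing, where rules that stop once a hypothesis has a sufficient lead are classical [4, 5, 6]; see [7] for a recent finite-sample analysis. The closest work of this kind is Nowak's on noisy generalised binary search [8], which builds on [9]. He shows that, under multiplicative updates, the weight of the false hypotheses relative to the true one is a supermartingale. This idea can be adapted to the present algorithm, with Ville's maximal inequality [10] giving correctness and Doob's convergence theorem [11] giving termination. That argument is short, and gives a better constant factor in the error bound than ours, but it leaves the control of an unbounded interaction to those two theorems.

### 1.3. Our Contribution

We count how often a difference of mistake counts leaves each integer value. The expected counts at neighbouring values satisfy one linear inequality, from which both parts of the theorem follow. There are no tail estimates, stages or exponential potentials, and no external result is needed beyond the basic properties of expectation.

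The differences of mistake counts come from [1]. The alternation of upward and downward crossings is an old idea, which underlies Doob's upcrossing inequality [11] and the balance of flow across a cut in a Markov chain [12]. For a single random walk with a fixed bias, the bounds in our Lemma 1 are the classical expected numbers of visits. Our contribution is to show that this count suffices for the whole analysis, even with adaptive queries and dependent errors.

Section 2 fixes the setting and Section 3 proves the counting lemma. Section 4 deduces the three theorems of [1] and their corollary, and Section 5 concludes.

## 2. Problem Setting

### 2.1. Alternatives and queries

Let $A\subset\mathbb{R}^p$ be a finite set of alternatives, and let $\mathcal W'$ be a set of $N$ weights vectors. A *query* is a pair $(\alpha,\beta)$ of distinct alternatives. A vector $w$ answers it with $\alpha$ if $w\cdot\alpha\ge w\cdot\beta$, and with $\beta$ otherwise. The user's true vector is $w^*$, and an answer is *correct* if it is the one given by $w^*$.

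We make the same two assumptions on $\mathcal W'$ as [1, Section 6.1]. First, no $w\in\mathcal W'$ gives equal utility to two alternatives, so each has a unique optimal alternative $\alpha_w$. Second, some element of $\mathcal W'$ answers every query as $w^*$ does. Since only the answers matter, we identify this element with $w^*$, and we write $\alpha^*=\alpha_{w^*}$.

### 2.2. The algorithm

Fix an integer $\kappa\ge0$. Let $\mathit{mistakes}(w)$ be the number of user answers so far that differ from the answer of $w$. A vector $w\in\mathcal W'$ is currently *plausible* if

$$\mathit{mistakes}(w)\le\kappa+\min_{v\in\mathcal W'}\mathit{mistakes}(v).$$

There is always at least one plausible vector. The algorithm asks queries until all plausible vectors have the same optimal alternative, and then returns that alternative.

The queries may be chosen by any strategy, which may be randomised and may depend on κ and on earlier answers. We write $T$ for the number of queries asked, which may be infinite.

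### 2.3. User model

We assume that there is a constant $\rho$, with $0\le\rho<\frac12$, such that whenever a $j$th query is asked,

$$\Pr[\,\text{answer } j\text{ is incorrect}\mid\text{queries }1,\dots,j\text{ and answers }1,\dots,j-1\,]\le\rho. \tag{1}$$

This includes the model of [1], in which errors are independent with probabilities $p_j\le\rho$. It also includes the history-dependent example in [1, Section 6.1]. Throughout, we take $0^0=1$ and put

$$r=\frac{\rho}{1-\rho}<1,\qquad C=\frac{N}{1-2\rho}.$$

## 3. The Idea Behind the Proof

### 3.1. Levels and moves

**Definition 1.** *The* level *of $w\in\mathcal W'$ is $\mathit{mistakes}(w)-\mathit{mistakes}(w^*)$. A* move *is a change in the level of one vector, caused by one query.*

Every vector starts at level 0. A query makes $w$ move exactly when $w$ and $w^*$ answer it differently. The move is one step up if the user's answer is correct, and one step down otherwise. Thus it is settled before the user replies whether $w$ will move, and from which level. The reply determines only the direction.

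Because $w^*\in\mathcal W'$, the definition of plausibility gives two facts.

- **(P1)** Every plausible vector has level at most $\kappa$.
- **(P2)** If $w^*$ is not plausible, then some vector has level below $-\kappa$.

### 3.2. Counting the moves

Let $V(x)$ be the expected number of moves made from level $x$, totalled over all vectors and over the whole run. Let $D(x)$ be the expected number of these moves that go down.

**Lemma 1.** *For every query strategy, and all integers $x$ and $k$ with $k\ge0$,*

$$D(x)\le\rho V(x),\qquad V(x)\le C,\qquad V(-k)\le Cr^k.$$

**Proof:** It suffices to prove the bounds when only the first $t$ queries are counted, since the expected counts increase to their full values as $t\to\infty$. So fix $t$, and restrict $V$ and $D$ in this way. Then $V(x)\le Nt$ for all $x$.

Consider the event that a $j$th query is asked and makes $w$ move from level $x$. This event is determined before answer $j$ is given. By (1), the probability that it occurs and the move goes down is at most $\rho$ times the probability that it occurs. Summing over $w\in\mathcal W'$ and $j\le t$ gives $D(x)\le\rho V(x)$.

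Each vector crosses the gap between $x$ and $x+1$ alternately in the two directions. Its upward crossings therefore outnumber its downward crossings by at most one. If $x<0$ they do not outnumber them at all, because the vector starts above the gap. Summing over the vectors and taking expectations gives

$$V(x)-D(x)\le D(x+1)+N\,\mathbf 1_{x\ge0},$$

and hence

$$(1-\rho)V(x)\le\rho V(x+1)+N\,\mathbf 1_{x\ge0}. \tag{2}$$

Let $M=\sup_x V(x)$, which is finite. By (2) we have $(1-\rho)M\le\rho M+N$, so $M\le C$. For $x<0$, inequality (2) reads $V(x)\le rV(x+1)$. Therefore $V(-k)\le r^kV(0)\le Cr^k$. □

## 4. Analysis of the Algorithm

### 4.1. The probability of an incorrect recommendation

**Theorem 1.** *For every query strategy, the probability $P'_\kappa$ of returning an alternative other than $\alpha^*$ satisfies*

$$P'_\kappa\le\frac{Nr^{\kappa+1}}{1-r}.$$

*In particular, $P'_\kappa\to0$ as $\kappa\to\infty$.*

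**Proof:** If another alternative is returned, then $w^*$ is not plausible at the end of the run. By (P2), some vector has made a downward move from level $-\kappa$. The probability that there is such a move is at most the expected number of such moves. By Lemma 1,

$$P'_\kappa\le D(-\kappa)\le\rho Cr^\kappa=\frac{Nr^{\kappa+1}}{1-r}.\qquad\square$$

### 4.2. Termination

A strategy could repeat an uninformative query forever, so termination requires some hypothesis. We consider two.

- A strategy is *fair* if every infinite run contains every query infinitely often.
- A strategy is *focused* if every query has the form $(\alpha_v,\alpha_w)$, with $v$ and $w$ currently plausible.

Fairness is the hypothesis of [1, Theorem 2]. The two strategies tested in [1], Max Preference Points and Best Split, are focused, and they have to be modified before that theorem applies to them.

**Theorem 2.** *For every fair or focused strategy, $\Pr[T\le q]\to1$ as $q\to\infty$. For a focused strategy, moreover, $\mathrm E[T]\le C\left(\kappa+\frac1{1-r}\right)$.*

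**Proof:** Call a move *low* if it is made from a level at most $\kappa$, and let $L$ be the number of low moves in the run. By Lemma 1,

$$\mathrm E[L]=\sum_{x=1}^{\kappa}V(x)+\sum_{k\ge0}V(-k)\le C\left(\kappa+\frac1{1-r}\right).$$

So $L$ is finite with probability one. Since $\Pr[T\le q]\to\Pr[T<\infty]$, it remains to show that a run with finitely many low moves is finite.

Suppose that a fair strategy has an infinite run with finitely many low moves, and choose a moment after which no low move occurs. Every $w$ with $\alpha_w\ne\alpha^*$ will move again, because the query $(\alpha_w,\alpha^*)$ will be asked again. Its next move is not low, so its present level exceeds $\kappa$. By (P1), all plausible vectors now have optimal alternative $\alpha^*$. The algorithm therefore stops, which is a contradiction.

For a focused strategy, the plausible vectors $v$ and $w$ give opposite answers to the query $(\alpha_v,\alpha_w)$. One of them thus differs from $w^*$ and moves, and by (P1) this move is low. Hence $T\le L$, which also gives the bound on $\mathrm E[T]$. □

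We now have the main result of [1], with an explicit rate.

**Corollary 1.** *For fair or focused strategies, the probability $P_\kappa$ that the algorithm stops and returns $\alpha^*$ satisfies*

$$P_\kappa\ge1-\frac{Nr^{\kappa+1}}{1-r}.$$

*In particular, $P_\kappa\to1$ as $\kappa\to\infty$.*

**Proof:** Theorem 2 gives $P_\kappa=1-P'_\kappa$, and Theorem 1 bounds $P'_\kappa$. □

The following example, which is not needed for the proofs, shows that $r$ cannot be replaced by a smaller base.

**Example 1.** *Let $A=\mathcal W'=\{(1,0),(0,1)\}$, and let errors be independent with probability exactly $\rho>0$. The level of the vector other than $w^*$ is a random walk that steps down with probability $\rho$ and up otherwise. The algorithm stops when this walk reaches $\kappa+1$ or $-(\kappa+1)$, and its recommendation is incorrect in the second case. By the gambler's ruin formula [13, Section XIV.2], this case has probability $r^{\kappa+1}/(1+r^{\kappa+1})$.*

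### 4.3. The case of a user who makes no errors

The same reasoning recovers [1, Theorem 3], which concerns every run rather than almost every run.

**Theorem 3.** *For a fair or focused strategy, every run in which all answers are correct is finite and returns $\alpha^*$.*

**Proof:** All moves go up, so each vector makes at most $\kappa+1$ low moves. As shown in the proof of Theorem 2, the run is then finite. No level is ever negative, so $w^*$ is plausible at the end by (P2). The returned alternative is therefore $\alpha^*$. □

## 5. Conclusions and Discussion

Correctness and termination both follow from inequality (2). An incorrect recommendation requires a move from level $-\kappa$, and such moves are exponentially rare. An endless interaction requires infinitely many moves from levels at most $\kappa$, and the expected number of these is finite.

The simpler proof also gives a stronger bound. The proof of [1, Theorem 1] yields $N\lambda^{\kappa+1}/(1-\lambda)$, where $\lambda=e^{-\varepsilon^2/2}$ and $\varepsilon=1-2\rho$. Our bound has $r$ in place of $\lambda$, and $r\le1-\varepsilon<1-\varepsilon^2/2\le\lambda$. For $N=4000$ and $\rho=0.1$, values used in the experiments of [1], the earlier bound guarantees an error probability below 1% from $\kappa=44$, and ours does so from $\kappa=5$.

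Like [1], we have assumed that $\mathcal W'$ contains a vector that answers exactly as $w^*$ does. It would be useful to have guarantees when it contains only a close approximation. Our bound on $\mathrm E[T]$ also credits each query with just one low move, so it may be possible to improve it for strategies, such as Best Split, that aim to move many vectors at once.
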